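\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\operatorname{\mathbb E}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{A short proof of the error bound for the Fourier estimator\\ of interaction kernels in particle systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the estimator of Pavliotis and Zanoni, which recovers the interaction kernel of a particle system from the path of one particle through an expansion in empirical orthogonal polynomials. We give a short proof of their error bound in the Lebesgue space weighted by the invariant measure. The estimator is a fixed function of finitely many time averages. This function is Lipschitz near the limit of the averages, and a crude bound on its size suffices elsewhere. The resulting deterministic inequality replaces the separate estimates for determinants, normalization constants, basis functions and the linear system. The proof also removes the invertibility hypothesis, needs fewer negative moments, and gives a smaller truncation error.
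\end{abstract}

\section{Introduction}

Systems of interacting diffusions are common models in physics, biology and the social sciences, and the force between the particles often has to be learned from data. Available methods include kernel estimators \cite{DeH22}, approximate likelihoods \cite{GeL24}, and moment methods, both parametric \cite{PaZ24} and nonparametric \cite{CGL24}. Pavliotis and Zanoni \cite{PaZ25} proposed a semiparametric moment method that uses a single trajectory. Their main result, \cite[Theorem 3.10]{PaZ25}, bounds its error in terms of the observation time, the number of particles and the truncation order. Our aim is a simpler proof of that theorem, for the same estimator.

The model consists of $N$ particles on the real line,
\begin{equation}\label{eq:particles}
\mathrm dX^{(n)}_t=-V'(X^{(n)}_t)\dd t-\frac1N\sum_{i=1}^N W'(X^{(n)}_t-X^{(i)}_t)\dd t+\sqrt{2\sigma}\dd B^{(n)}_t,\qquad n=1,\dots,N,
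\end{equation}
where the Brownian motions and the initial positions $X_0^{(n)}\sim\nu$ are all independent. The potential $V$ and the coefficient $\sigma>0$ are known, and $W'$ is to be estimated from one path $Y_t=X^{(\bar n)}_t$, $t\in[0,T]$. The mean-field limit of this particle solves
\begin{equation}\label{eq:mckean}
\mathrm dX_t=-V'(X_t)\dd t-(W'*u_t)(X_t)\dd t+\sqrt{2\sigma}\dd B^{(\bar n)}_t,\qquad X_0=Y_0,
\end{equation}
where $u_t$ is the law of $X_t$. The corresponding stationary equation is
\begin{equation}\label{eq:stationary}
\big((V'+W'*\rho)\rho+\sigma\rho'\big)'=0.
\end{equation}
We write $\abs{\cdot}$ for the Euclidean norm and $\norm{Z}_p=(\E\abs Z^p)^{1/p}$ for a random vector $Z$. Constants $C$ may change from line to line and never depend on $T$ or $N$. We work under \cite[Assumptions 1.1 and 3.1]{PaZ25}, which we state as follows.

\begin{assumption}\label{as:dynamics}
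For all $t\in[0,T]$ and $p\ge1$,
\begin{equation}\label{eq:chaos}
\norm{Y_t-X_t}_2\le \frac{C}{\sqrt N},\qquad \norm{Y_t}_p+\norm{X_t}_p\le C(p).
\end{equation}
Equation \eqref{eq:mckean} has a unique invariant density $\rho$, which solves \eqref{eq:stationary}. The process $X$ is ergodic, in the sense that for $f(x)=x^j$ and $f(x)=x^jV'(x)$, $j\ge0$,
\begin{equation}\label{eq:ergodic}
\norm{\frac1T\int_0^T f(X_t)\dd t-\int f\dd\rho}_2\le\frac{C(f)}{\sqrt T}.
\end{equation}
\end{assumption}

\begin{assumption}\label{as:regularity}
The polynomials form a dense subspace of $L^2(\rho)$. We have $V,W\in\mathcal C^2(\R)\cap H^1(\rho)$ and $W'*\rho\in L^2(\rho)$, and $V',V''$ grow at most polynomially.
\end{assumption}

\begin{remark}
Inequality \eqref{eq:ergodic} is not displayed in \cite[Assumption 1.1]{PaZ25}, but it is the form in which ergodicity is used there. For monomials it is \cite[equation (4.2)]{PaZ24}, and for $x^jV'$ it is the bound on $E_1$ in the proof of \cite[Lemma 3.7]{PaZ25}. Both papers take $\nu=\rho$ and quote it from \cite[Section 4]{MST10}. Since that reference treats diffusions on the torus, we prove \eqref{eq:ergodic} in Section~\ref{sec:convex} for the convex setting adopted in \cite{PaZ25}, including nonstationary initial laws.
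\end{remark}

The only earlier proof that we know is the original one, which follows the sampling error through each stage of the algorithm. It estimates in turn the Hankel minors, the normalization constants, their inverses, the orthonormal polynomials, the entries of a linear system, and its solution \cite[Lemmas 2.2, 2.3, 2.6, 3.7 and Propositions 2.7, 3.9]{PaZ25}. This takes perturbation theorems for determinants and for linear systems, and H\"older inequalities with up to six exponents.

We need error estimates for none of these quantities, because we regard the whole algorithm as one function of a vector of time averages. Combining regularity near the limit with a rough bound away from it is the classical delta method for moments; see Cram\'er \cite[Section 27.7]{Cra46} and Oehlert \cite{Oeh92}. A related splitting is applied to the linear system alone in \cite[Proposition 3.9]{PaZ25}, following \cite{PaZ24}. Our contributions are the following.
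\begin{itemize}
\item We reduce \cite[Theorem 3.10]{PaZ25} to one deterministic inequality, Proposition~\ref{pro:stability}.
\item We observe that the matrix of the linear system always has determinant one. The estimator is therefore well defined, and the invertibility hypothesis can be dropped.
\item We require negative moments of order $r>2$ instead of $r>4$, and we lower the truncation error from $\delta(K)+\epsilon(K)$ to $(\delta(K)^2/4+\epsilon(K)^2)^{1/2}$.
\end{itemize}

\paragraph{Outline.} Section~\ref{sec:ortho} introduces the orthonormal polynomials and the time averages. Section~\ref{sec:method} defines the estimator and proves the theorem. Section~\ref{sec:convex}, on which that proof does not depend, verifies \eqref{eq:ergodic} for convex potentials. Section~\ref{sec:conclusion} contains final comments.

\section{Orthonormal polynomials w.r.t.\ a probability measure}\label{sec:ortho}

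Fix the truncation order $K\ge0$; from now on constants may depend on it. Let $\mathcal P$ be the set of probability measures on $\R$ with infinite support and finite moments $M_j^\mu=\int x^j\dd\mu$ of all orders. It contains $\rho$. Almost surely it also contains the occupation measure
\[
\widetilde\rho=\frac1T\int_0^T\delta_{Y_t}\dd t.
\]
Indeed, $Y$ is continuous and has quadratic variation $2\sigma T>0$, so the support of $\widetilde\rho$ is a compact interval of positive length.

For $\mu\in\mathcal P$ set $P^\mu_0=1$ and
\begin{equation}\label{eq:polynomials}
P_k^\mu(x)=\det\begin{bmatrix}
M_0^\mu&M_1^\mu&\cdots&M_k^\mu\\
\vdots&\vdots&&\vdots\\
M_{k-1}^\mu&M_k^\mu&\cdots&M_{2k-1}^\mu\\
1&x&\cdots&x^k
\end{bmatrix},\qquad
c_k^\mu=\norm{P_k^\mu}_{L^2(\mu)},\qquad
\psi_k^\mu=\frac{P_k^\mu}{c_k^\mu}.
\end{equation}
This is the classical construction of orthonormal polynomials \cite{Sze75}. The coefficient of $x^k$ in $P^\mu_k$ is the Gram determinant of $1,\dots,x^{k-1}$, which is positive, so $P_k^\mu$ has degree $k$ and $c^\mu_k>0$. For $j<k$, the integral $\int x^jP_k^\mu\dd\mu$ is a determinant with two equal rows, so the $\psi^\mu_k$ are orthonormal in $L^2(\mu)$.

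For every quantity that depends on $\mu$, we omit the superscript when $\mu=\rho$ and replace it by a tilde when $\mu=\widetilde\rho$. Thus $\psi_k$ and $\widetilde\psi_k$ are the exact and empirical polynomials of \cite{PaZ25}. The next condition is \cite[Assumption 2.4]{PaZ25}, with $r>4$ weakened to $r>2$.

\begin{assumption}\label{as:inverse}
There is $r>2$ such that $\E[\widetilde c_k^{\,-r}]\le C$ for $k=0,\dots,K$.
\end{assumption}

The pair $(T,N)$ may be restricted to any range on which the assumptions hold uniformly, such as $T\ge1$. Our bounds are then uniform on the same range.

\subsection{Convergence analysis for the time averages}

The estimator will depend on the data only through the vector $\widetilde m$, where
\[
m^\mu=\int F\dd\mu\in\R^{3K+2},\qquad F(x)=\big(1,x,\dots,x^{2K},\,V'(x),xV'(x),\dots,x^KV'(x)\big).
\]
We control it by comparison with the mean-field process, as in the proof of \cite[Lemma 4.3]{PaZ24}.

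\begin{lemma}\label{lem:averages}
Under Assumptions~\ref{as:dynamics} and~\ref{as:regularity}, for all $p\ge1$ and $q\in[1,2)$,
\[
\norm{\widetilde m}_p\le C(p),\qquad \norm{\widetilde m-m}_q\le C(q)\left(\frac1{\sqrt T}+\frac1{\sqrt N}\right).
\]
\end{lemma}

\begin{proof}
Both $F$ and $F'$ grow at most polynomially. Minkowski's inequality and \eqref{eq:chaos} give $\norm{\widetilde m}_p\le\sup_t\norm{F(Y_t)}_p\le C(p)$. By the mean value theorem, $\abs{F(y)-F(x)}\le C(1+\abs x+\abs y)^d\abs{y-x}$ for some $d$. Since $q<2$ and all moments of $X_t$ and $Y_t$ are bounded, H\"older's inequality yields
\begin{equation}\label{eq:comparison}
\norm{F(Y_t)-F(X_t)}_q\le C(q)\norm{Y_t-X_t}_2 .
\end{equation}
The second claim now follows from \eqref{eq:chaos} and \eqref{eq:ergodic}, because
\[
\norm{\widetilde m-m}_q\le\frac1T\int_0^T\norm{F(Y_t)-F(X_t)}_q\dd t+\norm{\frac1T\int_0^TF(X_t)\dd t-m}_2.\qedhere
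\]
\end{proof}

\section{The method of moments as a function of the measure}\label{sec:method}

Expand $W'=\sum_{k\ge0}\beta_k\psi_k$ in $L^2(\rho)$ and let $\beta=(\beta_0,\dots,\beta_K)^\top$. For $\mu\in\mathcal P$ and $i,k=0,\dots,K$, define
\begin{equation}\label{eq:entries}
\alpha_i^\mu=\int V'\psi_i^\mu\dd\mu,\qquad
\gamma_i^\mu=\int(\psi_i^\mu)'\dd\mu,\qquad
B_{ik}^\mu=\int\psi_i^\mu\,(\psi_k^\mu*\mu)\dd\mu .
\end{equation}
Convolution with a probability measure preserves the leading term of a polynomial. Hence $\psi^\mu_k*\mu-\psi^\mu_k$ has degree less than $k$ and is orthogonal to $\psi^\mu_i$ for $i\ge k$. So $B^\mu$ is upper triangular with unit diagonal, and
\begin{equation}\label{eq:det}
\det B^\mu=1.
\end{equation}

Let $\mathcal B_K\subset\R^{K+1}$ be the compact convex set of admissible coefficients. Admissibility includes $\beta\in\mathcal B_K$, as in the proof of \cite[Proposition 3.9]{PaZ25}. The Euclidean projection $\Pi$ onto $\mathcal B_K$ is bounded and $1$-Lipschitz, and $\Pi\beta=\beta$. Set
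\begin{equation}\label{eq:map}
b^\mu=(B^\mu)^{-1}(\sigma\gamma^\mu-\alpha^\mu),\qquad w^\mu=\sum_{k=0}^K(\Pi b^\mu)_k\,\psi_k^\mu .
\end{equation}
For $\mu=\widetilde\rho$, equations \eqref{eq:polynomials}, \eqref{eq:entries} and \eqref{eq:map} are exactly the steps of \cite[Algorithm 1]{PaZ25}, where the integrals are written out in monomials. The estimator is therefore
\[
(\widehat W')^{(K)}_{T,N}=\widetilde w .
\]

The effect of truncation is described by the tail $R=W'-\sum_{k=0}^K\beta_k\psi_k$, through
\begin{equation}\label{eq:truncation}
e_i=\int\psi_i\,(R*\rho)\dd\rho\quad(i=0,\dots,K),\qquad
\delta(K)=2\abs{B^{-1}e},\qquad
\epsilon(K)=\Big(\sum_{k>K}\beta_k^2\Big)^{1/2}.
\end{equation}
The vector $e$ is the remainder $e^{(K)}$ of \cite{PaZ25}, where it is also written termwise as $e_i=\sum_{k>K}B_{ik}\beta_k$; compare \cite[Remark 3.11]{PaZ25}. The integral form avoids exchanging a series with the convolution.

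\subsection{Convergence analysis for the estimator}

We first identify the output of the algorithm when it is given the exact measure $\rho$.

\begin{lemma}\label{lem:bias}
Let $\rho$ solve \eqref{eq:stationary}. Under Assumption~\ref{as:regularity},
\[
\norm{w-W'}_{L^2(\rho)}^2\le\frac{\delta(K)^2}4+\epsilon(K)^2 .
\]
\end{lemma}

\begin{proof}
Put $h=V'+W'*\rho\in L^2(\rho)$. By \eqref{eq:stationary}, $h\rho+\sigma\rho'$ equals a constant $J$. As $h\rho$ is integrable, $\sigma\rho(x)=Jx+O(1)$ on $\R$, and $\rho\ge0$ forces $J=0$. Consequently $\psi_i\rho$ and $\sigma(\psi_i\rho)'=(\sigma\psi_i'-h\psi_i)\rho$ are both integrable, so the latter has integral zero. In the notation \eqref{eq:entries} and \eqref{eq:truncation}, this is the moment equation of \cite{PaZ25},
\[
\sigma\gamma-\alpha=B\beta+e .
\]
Hence $\abs{\Pi b-\beta}\le\abs{b-\beta}=\abs{B^{-1}e}=\delta(K)/2$. Finally, $\norm{w-W'}^2_{L^2(\rho)}=\abs{\Pi b-\beta}^2+\epsilon(K)^2$ by Parseval's identity.
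\end{proof}

The main step is the following deterministic estimate for any other input measure.

\begin{proposition}\label{pro:stability}
Under Assumption~\ref{as:regularity}, there is a constant $C$ such that, for every $\mu\in\mathcal P$,
\[
\norm{w^\mu-w}_{L^2(\rho)}\le C\,G^\mu\abs{m^\mu-m},\qquad\text{where}\qquad G^\mu=(1+\abs{m^\mu})^K\sum_{k=0}^K\frac1{c_k^\mu}.
\]
\end{proposition}

\begin{proof}
Note that $G^\mu\ge1$, since $c^\mu_0=1$. Let $k\le K$. By \eqref{eq:polynomials}, the coefficients of $P^\mu_k$ are polynomials of degree at most $k$ in $m^\mu$, and $(c_k^\mu)^2=Q_k(m^\mu)$ for a polynomial $Q_k$. Expanding \eqref{eq:entries} in monomials, we see that the coefficients of $\psi^\mu_k$ and the entries of $\alpha^\mu,\gamma^\mu,B^\mu$ are fixed polynomials in
\[
m^\mu,\quad Q_0(m^\mu)^{-1/2},\ \dots,\ Q_K(m^\mu)^{-1/2}.
\]
By Cramer's rule and \eqref{eq:det}, so are the entries of $b^\mu$. Since $Q_k(m)=c_k^2>0$, we can choose $a>0$ such that $Q_0,\dots,Q_K$ are positive on the closed ball in $\R^{3K+2}$ with center $m$ and radius $a$. On this ball all the expressions above are smooth, hence bounded and Lipschitz.

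Suppose that $\abs{m^\mu-m}\le a$. Since $\Pi$ is also bounded and Lipschitz, the coefficients of the polynomial $w^\mu$ are Lipschitz functions of $m^\mu$ on the ball. As $1,\dots,x^K\in L^2(\rho)$, we get $\norm{w^\mu-w}_{L^2(\rho)}\le C\abs{m^\mu-m}$, which suffices because $G^\mu\ge1$.

Suppose instead that $\abs{m^\mu-m}>a$. Since $\Pi$ is bounded and $\norm{P^\mu_k}_{L^2(\rho)}\le C(1+\abs{m^\mu})^K$,
\[
\norm{w^\mu-w}_{L^2(\rho)}\le C\sum_{k=0}^K\frac{\norm{P^\mu_k}_{L^2(\rho)}}{c^\mu_k}+\norm{w}_{L^2(\rho)}\le C\,G^\mu\le\frac Ca\,G^\mu\abs{m^\mu-m}.\qedhere
\]
\end{proof}

It remains to take expectations.

\begin{theorem}\label{thm:main}
Let $K\ge0$ and let Assumptions~\ref{as:dynamics}, \ref{as:regularity} and~\ref{as:inverse} hold. Then, with a constant $C(K)$ that depends on neither $T$ nor $N$,
\[
\E\Big[\big\|(\widehat W')^{(K)}_{T,N}-W'\big\|_{L^2(\rho)}\Big]\le C(K)\left(\frac1{\sqrt T}+\frac1{\sqrt N}\right)+\sqrt{\frac{\delta(K)^2}4+\epsilon(K)^2}.
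\]
The last term is at most $\delta(K)+\epsilon(K)$, so this implies \cite[Theorem 3.10]{PaZ25}.
\end{theorem}

\begin{proof}
Fix $s\in(2,r)$ and let $q=s/(s-1)\in(1,2)$. The first factor of $\widetilde G$ has bounded moments of every order by Lemma~\ref{lem:averages}, and the second has a bounded moment of order $r$ by Assumption~\ref{as:inverse}. H\"older's inequality thus gives $\|\widetilde G\|_s\le C$. By Proposition~\ref{pro:stability} and Lemma~\ref{lem:averages},
\[
\E\big[\norm{\widetilde w-w}_{L^2(\rho)}\big]\le C\,\|\widetilde G\|_s\norm{\widetilde m-m}_q\le C\left(\frac1{\sqrt T}+\frac1{\sqrt N}\right).
\]
Lemma~\ref{lem:bias} and the triangle inequality complete the proof.
\end{proof}

\begin{remark}
The rate \eqref{eq:ergodic} was used only in the last line of the proof of Lemma~\ref{lem:averages}. If no rate is assumed, the theorem holds with $\|T^{-1}\int_0^TF(X_t)\dd t-m\|_2$ in place of $T^{-1/2}$.
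\end{remark}

\section{Ergodic averages for convex potentials}\label{sec:convex}

The setting given in \cite{PaZ25} for Assumption~\ref{as:dynamics} is that of Malrieu \cite{Mal01}, in which $V$ is uniformly convex and $W$ is convex, even and of polynomial growth. We check \eqref{eq:ergodic} there directly, by the standard synchronous coupling and symmetrization argument; see \cite{Mal01,CGM08}.

\begin{proposition}
Let $\rho$ be invariant for \eqref{eq:mckean}, let Assumption~\ref{as:regularity} hold, and let $\sup_{t\ge0}\norm{X_t}_p<\infty$ for all $p$. Suppose that $V''\ge\kappa>0$ and that $W$ is convex. If $\nu=\rho$, or if $W$ is even and $W'$ grows at most polynomially, then \eqref{eq:ergodic} holds for every $f\in\mathcal C^1(\R)$ whose derivative grows at most polynomially.
\end{proposition}

\begin{proof}
We may assume that $\int f\dd\rho=0$. Fix $s\ge0$. Let $(Z_t)_{t\ge s}$ be the stationary solution of the SDE in \eqref{eq:mckean}, driven by the same Brownian motion as $X$ and started from a variable $Z_s\sim\rho$ independent of $(X_0,B^{(\bar n)})$. Its drift is decreasing, so it is pathwise unique and hence a strong solution. Thus $Z_t$ is a function of $Z_s$ and of the Brownian increments after time $s$, and it is independent of $X_s$.

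The difference $D_t=X_t-Z_t$ satisfies
\[
\frac12\frac{\mathrm d}{\mathrm dt}D_t^2\le-\kappa D_t^2-D_tI_t,\qquad I_t=(W'*u_t)(X_t)-(W'*\rho)(Z_t).
\]
If $\nu=\rho$, then $u_t=\rho$, and $D_tI_t\ge0$ because $W'*\rho$ is nondecreasing. In the other case $W'$ is odd and nondecreasing, and with an independent copy $(\bar X,\bar Z)$ of $(X,Z)$ we have
\[
2\E[D_tI_t]=\E\Big[\big((X_t-\bar X_t)-(Z_t-\bar Z_t)\big)\big(W'(X_t-\bar X_t)-W'(Z_t-\bar Z_t)\big)\Big]\ge0 .
\]
In both cases Gr\"onwall's lemma gives $\norm{D_t}_2\le Ce^{-\kappa(t-s)}$, with $C$ independent of $s$. Since $\E[f(X_s)f(Z_t)]=0$, the argument for \eqref{eq:comparison} shows that
\[
\abs{\E[f(X_s)f(X_t)]}\le\norm{f(X_s)}_3\norm{f(X_t)-f(Z_t)}_{3/2}\le Ce^{-\kappa(t-s)}.
\]
Therefore
\[
\norm{\frac1T\int_0^Tf(X_t)\dd t}_2^2=\frac2{T^2}\int_0^T\!\!\int_s^T\E[f(X_s)f(X_t)]\dd t\dd s\le\frac{2C}{\kappa T}.\qedhere
\]
\end{proof}

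\section{Conclusion}\label{sec:conclusion}

We derived the error bound of Pavliotis and Zanoni from the convergence of one vector of time averages and one deterministic inequality. The proof shows that the negative moments of the normalization constants serve only to limit the size of the estimator on the rare event that these averages are far from their limit.

Like the original theorem, ours concerns a fixed truncation order. It does not quantify the growth of $C(K)$ or decide when $\delta(K)\to0$, two questions raised in \cite{PaZ25}. The triangular form of $B$ may be useful for both.

\end{document}
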